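\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pv}{\mathrm{p.v.}\!}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{One Identity for Bulk and Edge:\\ A Short Proof of Equilibrium Design for Free Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium design theorem of Das states that a compactly supported law
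$\mu_*$ with H\"older density is stationary for the free Fokker--Planck flow with
weight $f$ and drift $b_*=-f^2H(f^2\mu_*)$, and that this drift is H\"older
continuous inside the support and up to soft edges. The original proof quotes the
Plemelj--Privalov theorem and then extends it to the edges. We replace both steps
by one calculus identity for the difference of the Hilbert transform at two
points. Taking absolute values in it gives the bulk and edge estimates together,
with no loss of exponent. The statement needs one correction: it allows any
continuous $f>0$, and then $b_*$ can be infinite at an interior point. We prove
stationarity for all continuous weights and regularity for H\"older weights, and
we show that the latter hypothesis is necessary wherever the target density is
positive.
\end{abstract}

\section{Introduction}\label{sec:intro}

Free diffusions describe the spectrum of a large Hermitian matrix driven by
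Hermitian noise. \citet{Das2025} proposes them as generative models for spectral
data, and shows how to choose the drift so that a given spectral law is an
equilibrium. That result, Theorem~4.2 of his paper, makes three assertions about
the drift $b_*=-f^2H(f^2\mu_*)$. It is well defined and H\"older continuous inside
the support of the target $\mu_*$, it remains so up to the edges if the density
vanishes there, and it makes $\mu_*$ stationary.

Once the drift exists, stationarity is a substitution. The work lies in the first
two assertions, which Das obtains from the Plemelj--Privalov theorem and an
endpoint extension of it. The usual proof of that theorem separates a near range
from a far range, estimates each differently, and controls the terms left by the
cut. Can this work be avoided, and not merely quoted?

\textbf{A single formula avoids it.} If $u$ satisfies a H\"older condition at the
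two points $m\pm r$, then
\begin{equation}\label{eq:identity}
  \boxed{\;Hu(m+r)-Hu(m-r)
  =2\int_{\R}\frac{u(m+rs)-u(m+r\sgn s)}{1-s^2}\,\dd s\;}
\end{equation}
and the right side is $O(r^\alpha)$ on taking absolute values. Since $u$ is only
compared with its values at $m\pm r$, it does not matter whether these points lie
in the bulk, at a soft edge, or in different components of the support.

\paragraph{Scope.} Like the original theorem, ours concerns the spectral continuity
equation (Level~I in Das's terminology). We take that equation as the definition
of the problem and use no result from his paper.

\paragraph{Contributions.} We give a proof and a correction.

\emph{1. A short proof (the main result).} Theorem~\ref{thm:design} contains all
three assertions. The regularity proof uses only \eqref{eq:identity}. The one
outside tool is Plancherel's theorem, which gives the drift a meaning when the
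weight is merely continuous.

\emph{2. The right hypothesis on the weight.} As printed, the regularity assertions
are false (Example~\ref{ex:counter}), so we prove them for H\"older $f$. This
excludes no valid case at interior points of positive density: there $b_*$ is
locally H\"older if and only if $f$ is (Proposition~\ref{prop:necessary}).
Stationarity is proved under the original hypotheses.

\section{Background}\label{sec:background}

\paragraph{Hilbert transform.} For an integrable, compactly supported function
$u$, put
\begin{equation}\label{eq:trunc}
  H_\eps u(x)=\int_{\abs{x-y}>\eps}\frac{u(y)}{x-y}\,\dd y
  =\int_\eps^\infty\frac{u(x-t)-u(x+t)}{t}\,\dd t .
\end{equation}
The principal value $Hu(x)$ is the limit as $\eps\downarrow0$. We also write $Hu$
for the limit in $L^2$. An $L^2$-convergent sequence has an almost everywhere
convergent subsequence, so we may and do take a representative equal to the
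principal value wherever the latter exists. Measures are identified with their
densities.

\paragraph{Spectral flow.} To the free SDE
$\dd X_t=b(X_t)\,\dd t+f(X_t)\,\dd S_t\,f(X_t)$, with $S$ a free Brownian motion,
\citet{Das2025} associates the continuity equation
\begin{equation}\label{eq:flow}
  \partial_t\mu_t+\partial_x(\mu_tV_t)=0,\qquad V_t=b+f^2H(f^2\mu_t).
\end{equation}
A law $\mu$ is \emph{stationary} if its velocity $V$ is $\mu$-integrable and
$\partial_x(\mu V)=0$ in the sense of distributions on $\R$.

\paragraph{The target.} Throughout, $\mu_*$ is a probability measure with compact
support $K$ and a density $\psi$ that is $\alpha$-H\"older on $K$. The weight
$f\in C(K)$ is positive. We set
\[
  \phi=f^2\psi\ \text{ on }K,\qquad \phi=0\ \text{ off }K .
\]
On a bounded set a H\"older exponent can always be lowered. We therefore assume
$0<\alpha<1$, and use the same exponent for $f$ when $f$ is H\"older. The edges are
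\emph{soft} if $\psi=0$ on $\partial K$. As $\psi$ is H\"older on $K$, this is the
same as vanishing there at a H\"older rate.

\section{Why a continuous weight is not enough}\label{sec:fail}

The proof in \citet[Appendix~B]{Das2025} starts by treating $\phi$ as H\"older, on
the ground that $f^2$ is uniformly continuous. That does not follow, and the
conclusion can fail even for the semicircular target.

\begin{example}[An infinite drift]\label{ex:counter}
Let $\psi(x)=\frac1{2\pi}\sqrt{4-x^2}$ on $K=[-2,2]$. Define a positive continuous
weight by $f(x)^2=1$ for $x\le0$ and $f(x)^2=1+1/\log(4/x)$ for $x>0$. Since $\psi$
is even and $\psi(0)>0$, \eqref{eq:trunc} gives
\[
  H_\eps\phi(0)=-\int_\eps^2\frac{\psi(t)}{t\log(4/t)}\,\dd t\longrightarrow-\infty .
\]
So $b_*$ is not finite at the interior point $0$. By
Proposition~\ref{prop:necessary} below, no change on a null set makes it H\"older
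near $0$.
\end{example}

\section{Equilibrium design from the two-point identity}\label{sec:design}

\begin{theorem}[Equilibrium design]\label{thm:design}
Let $\mu_*$ have compact support $K$ and a density $\psi$ that is
$\alpha$-H\"older on $K$, $0<\alpha<1$. Let $f\in C(K)$, $f>0$, and put
\begin{equation}\label{eq:drift}
  b_*=-f^2H(f^2\mu_*).
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item The drift $b_*$ is well defined in $L^2(K)$, and $\mu_*$ is stationary for
\eqref{eq:flow} with drift $b_*$ and weight $f$. Its velocity vanishes on $K$.
\item Let $E$ be a compact subset of the interior of $K$, and let $f$ be
$\alpha$-H\"older on a neighborhood of $E$. Then the principal value in
\eqref{eq:drift} exists at every point of $E$, and $b_*$ is $\alpha$-H\"older on $E$.
\item If the edges are soft and $f$ is $\alpha$-H\"older on $K$, the conclusion of
\textup{(b)} holds with $E=K$.
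\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Rescale two points of $E$ to $\pm1$. The difference of their Cauchy kernels is then
$2/(1-s^2)$, which has principal value zero on \emph{each half-line separately}. We
may therefore subtract a different constant from $\phi$ on each half-line, and so
cancel both poles at once. This gives \eqref{eq:identity}, and with it (b) and (c).
Part (a) is Plancherel's theorem followed by substitution.
Appendix~\ref{app:design} has the complete proof.
\end{proof}

\begin{remark}[Uniqueness of the drift]
If $b\in L^1(\mu_*)$ also makes $\mu_*$ stationary with weight $f$, then
$\psi(b-b_*)$, extended by zero, is an integrable function on $\R$ with zero
distributional derivative. Hence $b=b_*$ $\mu_*$-almost everywhere. This includes
hard edges, which \citet[Proposition~4.3]{Das2025} does not cover.
\end{remark}

\subsection{An obstruction: a regular drift forces a regular weight}

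One might hope that a condition on $f$ weaker than H\"older continuity would
suffice in (b) and (c), through cancellation between the two factors of $b_*$. The
next statement rules this out. It is not used in the proof of
Theorem~\ref{thm:design}.

\begin{proposition}[Necessity]\label{prop:necessary}
Let $\mu_*$ and $f\in C(K)$, $f>0$, be as in Theorem~\ref{thm:design}.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item Let $x_0$ be an interior point of $K$ with $\psi(x_0)>0$. If $b_*$ agrees
almost everywhere near $x_0$ with a H\"older function, then $f$ is H\"older near
$x_0$.
\item Let $K$ be an interval with soft edges and $\psi>0$ in its interior. If $b_*$
agrees almost everywhere with a H\"older function on $K$, then $f$ is H\"older on
$K$.
\end{enumerate}
\end{proposition}

The proof (Appendix~\ref{app:necessary}) recovers $\phi$ from $\psi b_*$ by an
explicit formula. Part (ii) applies to the semicircular law and to the
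Marchenko--Pastur laws of ratio less than one.

\section{Related work}\label{sec:related}

\textbf{Free diffusions.} The design theorem, the drift \eqref{eq:drift} and the
substitution that gives stationarity are due to \citet{Das2025}. Free stochastic
calculus, and the free Fokker--Planck equation with constant weight, come from
\citet{BianeSpeicher1998,BianeSpeicher2001}.

\textbf{H\"older estimates.} That the Hilbert transform preserves H\"older
continuity is the classical theorem of Plemelj and Privalov; see
\citet{Privalov1916} and \citet{Muskhelishvili1953}, on which Das relies. Recent
treatments still decompose the integral. \citet[Theorem~4.2]{DuarteGraxinha2026}
estimate two near terms, a far term, and a term from the mismatch of the two cuts.
\citet[Theorem~2.2]{PanWangYan2023} use three ranges with further subcases, and
lose a logarithm. A folklore shortcut bounds the increment over a step $h$ of the
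numerator in \eqref{eq:trunc} by a multiple of $\min(t,h)^\alpha$. It also loses a
logarithm, and it needs a separate localization when the density jumps at an edge.
Identity \eqref{eq:identity} needs one pointwise bound and no cutoff.

The estimate itself is thus classical, and so is the fact that
$\pv\int_0^\infty(1-s^2)^{-1}\dd s=0$. The exact H\"older norm of the Hilbert
transform is the subject of \citet{Aleksandrov1975}. We have not been able to
consult that paper, and a formula like \eqref{eq:identity} may well occur in it, so
we claim no priority for the identity. Our point is that it needs regularity at two
points only, and therefore proves both regularity assertions of the design theorem
at once.

\textbf{Other ingredients.} The Plancherel argument is the textbook one. The
$1/\log$ profile in Example~\ref{ex:counter} is the standard example of a divergent
principal value; see \citet[\S2]{PanWangYan2023}. The quadratic identity behind
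Proposition~\ref{prop:necessary} is usually named after \citet{Cotlar1955}.

\section{Limitations}\label{sec:limitations}

We do not address well-posedness of the free SDE or convergence to $\mu_*$, neither
of which is part of the design theorem. For a merely continuous weight the drift is
defined only almost everywhere, and Example~\ref{ex:counter} shows that exceptional
points do occur. Proposition~\ref{prop:necessary} makes no claim at interior zeros
of the density, nor at the edges of a disconnected support.

\section{Conclusion}\label{sec:conclusion}

The regularity of the designed drift, in the bulk and at soft edges, comes from one
cancellation: the kernel $1/(1-s^2)$ integrates to zero on each half-line.
Continuity of the weight suffices for stationarity, and H\"older continuity of the
weight is what makes the drift H\"older.

\appendix
\section*{Appendix}

Appendix~\ref{app:design} is the whole proof of Theorem~\ref{thm:design}, and needs
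only the notation of \S\ref{sec:background}. Appendix~\ref{app:necessary} proves
Proposition~\ref{prop:necessary}.

\section{Proof of the design theorem}\label{app:design}

\begin{lemma}[Two-point estimate]\label{lem:twopoint}
Let $u$ be bounded, measurable and compactly supported, let $0<\alpha<1$, and let
$E\subset\R$. Suppose that
\begin{equation}\label{eq:hyp}
  \abs{u(y)-u(x)}\le A\abs{y-x}^\alpha\qquad(x\in E,\ y\in\R).
\end{equation}
Then $Hu$ exists at every point of $E$ and is $\alpha$-H\"older on $E$.
\end{lemma}

\begin{proof}
For $x\in E$, the last integrand in \eqref{eq:trunc} has modulus at most
$2At^{\alpha-1}$ and vanishes for large $t$, so $Hu(x)$ exists.

Write two distinct points of $E$ as $m\pm r$, $r>0$. The substitution $y=m+rs$ gives
$Hu(m\pm r)=\pv\int u(m+rs)(\pm1-s)^{-1}\dd s$. Each of these integrands is bounded
near the pole of the other, so
\[
  Hu(m+r)-Hu(m-r)
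  =\lim_{\eps\downarrow0}\int_{\abs{1-\abs s}>\eps}\frac{2\,u(m+rs)}{1-s^2}\,\dd s .
\]
The even kernel $2/(1-s^2)$ has primitive $\log\abs{(1+s)/(1-s)}$. Its integral over
either half of this domain is therefore $\log\frac{2-\eps}{2+\eps}$, which tends to
$0$. So the limit is unchanged if we subtract $u(m+r)$ from $u(m+rs)$ for $s>0$, and
$u(m-r)$ for $s<0$. By \eqref{eq:hyp}, these differences have modulus at most
$Ar^\alpha\abs{1-\abs s}^\alpha$. We obtain \eqref{eq:identity} and
\[
  \abs{Hu(m+r)-Hu(m-r)}\le4Ar^\alpha\int_0^\infty\frac{\abs{1-s}^{\alpha-1}}{1+s}\,\dd s ,
\]
where the integral converges at $1$ because $\alpha>0$, and at infinity because
$\alpha<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Parts (b) and (c).} We check \eqref{eq:hyp} for $u=\phi$. In (b), $\phi$ is
$\alpha$-H\"older on a $\delta$-neighborhood of $E$ for some $\delta>0$, which covers
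$\abs{y-x}<\delta$. For the remaining $y$ the constant
$\delta^{-\alpha}\sup\phi$ works. In (c), $\phi$ is $\alpha$-H\"older on $K$, which
covers $y\in K$. A point $y\notin K$ can be replaced by a point of $\partial K$
between $x$ and $y$, where $\phi$ also vanishes. In both cases
Lemma~\ref{lem:twopoint} shows that $b_*=-f^2H\phi$ is a product of two
$\alpha$-H\"older functions on the compact set $E$, and so is $\alpha$-H\"older.

\emph{Part (a).} Let $D$ be the diameter of $K$ and $0<\eps<D$. On $K$ we have
$H_\eps\phi=k_\eps*\phi$, where
\[
  k_\eps(t)=\frac{\mathbf 1_{\{\eps<\abs t\le D\}}}{t},\qquad
  \widehat{k_\eps}(\xi)=-2i\int_{\eps\xi}^{D\xi}\frac{\sin v}{v}\,\dd v .
\]
The sine integral is bounded and continuous, so $\widehat{k_\eps}$ converges
pointwise and boundedly as $\eps\downarrow0$. Since $\phi\in L^2$, dominated
convergence and Plancherel's theorem show that $H_\eps\phi$ converges in $L^2(K)$.
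Thus $b_*=-f^2H\phi\in L^2(K)\subset L^1(\mu_*)$. The velocity of $\mu_*$ is
$b_*+f^2H\phi=0$ on $K$. Its flux is then the zero measure on $\R$, and $\mu_*$ is
stationary.
\end{proof}

\begin{remark}[The symmetric weak form]
Equation \eqref{eq:flow} is also written in a weak form with no principal value, and
$\mu_*$ is stationary in that sense too. For $g\in C^2(\R)$, exchanging $x$ and $y$
gives
\[
  \int g'\phi\,H_\eps\phi\,\dd x
  =\frac12\iint_{\abs{x-y}>\eps}\frac{g'(x)-g'(y)}{x-y}\,\phi(x)\phi(y)\,\dd x\,\dd y .
\]
The integrand on the right is bounded, and the left side tends to
$-\int g'b_*\,\dd\mu_*$ by (a). Hence
$\int g'b_*\,\dd\mu_*+\frac12\iint\frac{g'(x)-g'(y)}{x-y}\phi(x)\phi(y)\,\dd x\,\dd y=0$.
\end{remark}

\section{Proof that the H\"older weight is necessary}\label{app:necessary}

Only here do we use two further classical facts \citep[\S5.1]{Grafakos2014}. The
first is M.~Riesz's theorem: for $1<p<\infty$, the truncations $H_\eps$ converge
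strongly on $L^p(\R)$ to a bounded operator $H$. The second is Cotlar's identity,
which in our normalization reads
\begin{equation}\label{eq:cotlar}
  (Hu)^2-\pi^2u^2=2H(u\,Hu)
\end{equation}
for real Schwartz functions $u$. By Riesz's theorem both sides are continuous maps
from $L^4$ to $L^2$, so \eqref{eq:cotlar} holds almost everywhere for every real
$u\in L^4(\R)$.

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Put $j=\phi H\phi\in L^2(\R)$, so that $j=-\psi b_*$ on $K$ and $j=0$ off $K$. By
\eqref{eq:cotlar}, the nonnegative functions $(H\phi)^2$ and $\pi^2\phi^2$ have
difference $2Hj$. Their product is $\pi^2j^2$. Solving for the second gives
\begin{equation}\label{eq:recover}
  \pi^2\phi^2=\sqrt{(Hj)^2+\pi^2j^2}-Hj\qquad\text{almost everywhere.}
\end{equation}
The right side is a Lipschitz function of the pair $(j,Hj)$. In what follows we use
the H\"older representative of $b_*$, and the corresponding one of $j$.

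(i) The function $j$ is H\"older on a compact interval $I\subset K$ centered at
$x_0$. On the middle half of $I$, the function $H(j\mathbf 1_I)$ is H\"older by
Lemma~\ref{lem:twopoint}, and $H(j\mathbf 1_{\R\setminus I})$ is smooth. By
\eqref{eq:recover} and the continuity of $\phi$ on $K$, the function $\phi^2$ is
H\"older near $x_0$. Since $\psi(x_0)>0$, so is $f=(\phi^2/\psi^2)^{1/4}$.

(ii) Now $\phi$ is continuous on $\R$ and $j$ is H\"older on $\R$, because the edges
are soft. By Lemma~\ref{lem:twopoint} and \eqref{eq:recover}, $\phi^2$ is H\"older on
$\R$. Hence so is $\phi$, with half the exponent, and so is $H\phi$, by the lemma
again. The identity
\[
  f^2\,\bigl(\psi+\abs{H\phi}\bigr)=\phi+\abs{b_*}
\]
holds almost everywhere on $K$, and then everywhere by continuity. The bracket is
positive inside $K$ because $\psi$ is. It is positive at each endpoint because the
integrand defining $H\phi$ there has one sign and is not almost everywhere zero. So
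$f^2$ is a quotient of H\"older functions whose denominator is bounded away from
zero, and $f$ is H\"older on $K$.
\end{proof}

\end{document}
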